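# Stability of the circular law for matrix models with Lipschitz interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a random complex $n\times n$ matrix with density proportional to $\exp(-n^2(\|x\|_2^2+2f(x)))$, where $f$ is $L$-Lipschitz for the normalized trace norm. Diez and Jekel coupled $X$ to a Ginibre matrix within operator-norm distance $L$. Although Weyl's inequality fails for non-normal matrices, we show that its conclusion holds for these models up to a universal constant. With high probability, the empirical eigenvalue distribution of $X$ is within $C(L+n^{-1/40})$ of the circular law in the $L^\infty$-Wasserstein distance. For small $L$, we also prove a local circular law in the bulk. Its relative error at scale $r\ge n^{-1/40}$ is $O((L+n^{-1/40})\log(e/r))$, provided this quantity is small. Both estimates have the optimal order in $L$, and the logarithm is necessary.

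## 1. Introduction

This paper is about the location of the eigenvalues in non-self-adjoint matrix models. On the space $\mathbb M_n$ of complex $n\times n$ matrices, consider the probability measure
$$
d\mu_f(x)\propto \exp\big(-n^2(\|x\|_2^2+2f(x))\big)\,dx,\qquad |f(x)-f(y)|\le L\|x-y\|_1. \tag{1.1}
$$
Here $f$ is real-valued, $\tau=\frac1n\operatorname{Tr}$, and $\|x\|_p=\tau(|x|^p)^{1/p}$. With this normalization, $\mu_0$ is the Ginibre ensemble, whose eigenvalue distribution approaches the uniform probability measure $\nu_\circ$ on the unit disc.

Diez and Jekel [DJ, Theorem 1 and Remark 3.4] proved an operator-norm counterpart of a transport bound of Khudiakova, Maas, and Pedrotti [KMP]. After rescaling, it provides $X\sim\mu_f$ and $Z\sim\mu_0$ with
$$
\|X-Z\|_\infty\le L\quad\text{almost surely}. \tag{1.2}
$$
In the self-adjoint version of their theorem, Weyl's inequality then shows that the interaction moves each eigenvalue by at most $L$. We ask how far it can move the eigenvalues in (1.1).

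The bound (1.2) does not answer this. For fixed small $L$, replace by zero all singular values of $Z$ that are smaller than $L$. This perturbation has norm at most $L$, but it puts a fraction of order $L$ of the eigenvalues at the origin. Some eigenvalues must therefore move by at least $c\sqrt L$. We show that no Lipschitz interaction can do this.

Write $\nu_X$ for the empirical eigenvalue distribution of $X$. Let $W_\infty(\nu,\nu')$ be the infimum, over couplings of $\nu$ and $\nu'$, of the essential supremum of the displacement. Throughout,
$$
\delta=n^{-1/40}.
$$

**Theorem 1.** *There is a universal constant $C$ such that, for all $n$, all $L\ge0$, and all $f$ as in (1.1), the matrix $X\sim\mu_f$ satisfies*
$$
W_\infty(\nu_X,\nu_\circ)\le C(L+\delta)
$$
*with probability at least $1-Ce^{-1/\delta}$. On this event, the spectral radius of $X$ is at most $1+C(L+\delta)$.*

The linear dependence on $L$ is optimal, because $f(x)=-L\operatorname{Re}\tau(x)$ translates the Ginibre ensemble by $L$.

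Theorem 1 says nothing about scales below $L$. In the bulk, however, the circular law persists down to scales that are exponentially small in $1/L$.

**Theorem 2.** *For each $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$ such that the following holds for $X\sim\mu_f$ as in (1.1), with probability at least $1-Ce^{-1/\delta}$. Suppose that*
$$
|z_0|+r\le1-\varepsilon,\qquad r\ge\delta,\qquad (L+\delta)\log(e/r)\le c_\varepsilon .
$$
*Then every $C^2$ function $\phi$ supported in the unit disc satisfies*
$$
\left|\frac1{r^2}\int\phi\Big(\frac{z-z_0}{r}\Big)\,d(\nu_X-\nu_\circ)(z)\right|\le C_\varepsilon\|\phi\|_{C^2}\,(L+\delta)\log(e/r).
$$

For $f=-L\|\cdot\|_1$, with $L$ small and $n\to\infty$, Proposition 3.5 gives an error of order at least $\min\{1,L\log(1/r)\}$ at small scales $r$. So the logarithm is necessary, and the local law can fail at scale $e^{-1/L}$. We have not optimized the exponent $1/40$.

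Theorem 1 can be restated in the form of Weyl's inequality, and both theorems apply to the self-adjoint multi-matrix models of [DJ].

**Corollary 3.**

1. *For any coupling of $X\sim\mu_f$ and $Z\sim\mu_0$, with probability at least $1-Ce^{-1/\delta}$ the eigenvalues can be labeled so that $\max_i|\lambda_i(X)-\lambda_i(Z)|\le C(L+\delta)$.*
2. *Let $m\ge2$, and let $(X_1,\dots,X_m)$ have density proportional to $\exp(-n^2(\frac12\sum_j\|x_j\|_2^2+F(x)))$ on self-adjoint tuples, where $F$ is $L$-Lipschitz for $\sum_j\|x_j\|_1$. Then Theorems 1 and 2 hold for $(X_1+iX_2)/\sqrt2$, with $\sqrt2L$ in place of $L$.*

For matrices with independent entries, the circular law [TV], its local form [BYY, AEK], and Wasserstein rates [Ja] are known, the last two with much better dependence on $n$ than ours. Results for dependent entries use structure such as unconditional log-concavity [AC], decay of correlations [AK], or bi-unitary invariance [GKZ]. Convergence to the Brown measure has recently been established for polynomials in Gaussian matrices [Ha, CKMYZ]. The measures (1.1) need not have any such structure. They can have relative entropy of order $n^2$ with respect to $\mu_0$, and $\nu_X$ need not converge. We know of no earlier version of either theorem for this class.

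Our proof uses Girko's Hermitization [Gi]. Integration by parts against a vector field $\Phi$ gives the Gaussian Schwinger–Dyson equation up to an error $L\|\Phi\|_1$. Integration by parts with a bounded gradient was used for moment estimates in [JLS, Theorem 7.18]. We make the resulting inequalities hold with high probability by an exponential-moment argument in the style of Chatterjee [Ch]. The main work is to control the trace norms.

For Theorem 1, we use that the trace norm of the regularized inverse of $z-X$ stays bounded at the edge of the disc, although it grows logarithmically in the bulk. For Theorem 2, we use that the Laplacian in $z$ of this regularized inverse is controlled in trace norm by the regularized eigenvalue density itself. This closes a differential inequality, in which each dyadic scale costs $O(L)$.

The passage from a bounded electric field to a bounded transport follows Laczkovich [La] and Sodin and Tsirelson [ST]. To exclude outliers, we adapt the usual log-gas argument of moving one particle; see [AGZ, §2.6].

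## 2. Preliminaries

Let $\mathbb D_r$ be the closed disc of radius $r$ about $0$. The symbols $\partial,\bar\partial,\nabla$, and $\Delta=4\partial\bar\partial$ refer to the variable $z\in\mathbb C$, and we identify planar vectors with complex numbers. Constants $c,C>0$ are universal unless stated otherwise.

For a smooth map $\Phi:\mathbb M_n\to\mathbb M_n$, define
$$
\mathcal D\Phi(x)=\tau(x^*\Phi(x))-\frac1{n^2}\sum_{i,j}\frac{\partial\Phi_{ij}}{\partial x_{ij}}(x),
$$
using Wirtinger derivatives in $x_{ij}$. The operator $\mathcal D$ is complex linear.

**Lemma 2.1.** *Let $\Phi$ be smooth and Lipschitz with $\|\Phi\|_2\le a$. Suppose that $Q=\operatorname{Re}\mathcal D\Phi-L\|\Phi\|_1$ is bounded and $b$-Lipschitz for $\|\cdot\|_2$. Then, for $t>0$,*
$$
\mu_f(Q>t)\le \exp(-n^2t^2/ab).
$$

*Proof.* The real divergence of $\Phi$ is $2\operatorname{Re}\sum\partial\Phi_{ij}/\partial x_{ij}$. Integrating the bounded Lipschitz field $e^{\lambda Q}\Phi$ by parts against $\mu_f$ gives
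$$
\mathbb E\big[e^{\lambda Q}(\operatorname{Re}\mathcal D\Phi+df[\Phi])\big]=\frac{\lambda}{2n^2}\,\mathbb E\big[e^{\lambda Q}\,dQ[\Phi]\big]. \tag{2.1}
$$
Almost everywhere, $df[\Phi]\ge-L\|\Phi\|_1$ and $dQ[\Phi]\le ab$. Hence $\frac{d}{d\lambda}\log\mathbb Ee^{\lambda Q}\le\lambda ab/2n^2$ for $\lambda\ge0$. Integrate in $\lambda$ and apply Markov's inequality with $\lambda=2n^2t/ab$. ∎

Our vector fields are built from resolvents. For $z\in\mathbb C$ and $\eta>0$, put $Y=z-x$ and
$$
H=(Y^*Y+\eta^2)^{-1},\qquad K=(YY^*+\eta^2)^{-1},\qquad S=YH=KY,\qquad R=\eta H.
$$
Define scalar functions of $(z,\eta)$ by
$$
U=\tfrac12\tau\log(Y^*Y+\eta^2),\qquad v=\tau(R),\qquad g=\tau(S),\qquad \sigma=\eta^2\tau(KH).
$$
Both $v$ and $\sigma$ are positive, and $U(z,0)=\int\log|z-w|\,d\nu_x(w)$. The identity $1-YHY^*=\eta^2K$ gives $\partial S=\eta^2KH$. We therefore have
$$
\partial_\eta U=v,\qquad \nabla U=2\bar\partial U=g,\qquad \tfrac12\Delta U=\partial g=\sigma. \tag{2.2}
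$$
Thus $\sigma/\pi$ is a regularized eigenvalue density. Finally, set
$$
A=v(v+\eta)+\bar zg-1,\qquad B=g(v+\eta)-zv.
$$
The system $A=B=0$ is the usual Dyson equation for the circular law.

**Lemma 2.2.** *We have $\mathcal DS=A$ and $\mathcal DR=-\bar B$.*

*Proof.* The complex-linear parts of the differentials of $S$ and $R$ with respect to $x$ are $y\mapsto-\eta^2KyH$ and $y\mapsto S^*yR$. The map $y\mapsto ayb$ has trace $n^2\tau(a)\tau(b)$, so the normalized sums in the definition of $\mathcal D$ equal $-v^2$ and $\bar gv$. Since $x^*=\bar z-Y^*$, we also have $\tau(x^*S)=\bar zg-1+\eta v$ and $\tau(x^*R)=\bar zv-\eta\bar g$. ∎

The next lemma contains all the trace-norm estimates that we need.

**Lemma 2.3.** *For every matrix $x$,*
$$
\|R\|_1=v,\qquad \|S\|_1\le\int_\eta^\infty v(z,t)\frac{dt}{t},
$$
$$
\|\partial S\|_1,\ \|\partial R\|_1,\ \|\bar\partial R\|_1\le\sqrt{\frac{v\sigma}{\eta}},\qquad
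\|\partial\bar\partial S\|_1,\ \|\partial\bar\partial R\|_1\le\frac{2\sigma}{\eta}.
$$

*Proof.* The first identity holds because $R\ge0$. For the bound on $S$, average over the singular values $s$ of $Y$ the inequality
$$
\frac{s}{s^2+\eta^2}\le\frac{\arctan(s/\eta)}{s}=\int_\eta^\infty\frac{dt}{s^2+t^2}. \tag{2.3}
$$

Let $P=K^{1/2}Y=YH^{1/2}$, which is a contraction, and let $N=K^{1/2}H^{1/2}$. Then
$$
\|N\|_2=\frac{\sqrt\sigma}{\eta},\qquad \|H^{1/2}\|_2=\sqrt{\frac v\eta},\qquad \|H^{1/2}\|_\infty,\ \|K^{1/2}\|_\infty\le\frac1\eta.
$$
Using $\partial H=-S^*H$, $\bar\partial H=-HS$, and $\bar\partial K=-SK$, we compute
$$
\begin{aligned}
\partial S&=\eta^2K^{1/2}NH^{1/2},\\
\partial R&=(\bar\partial R)^*=-\eta P^*NH^{1/2},\\
\partial\bar\partial S&=-\eta^2(SKH+KHS)=-\eta^2\big(PN^*NH^{1/2}+K^{1/2}NN^*P\big),\\
\partial\bar\partial R&=\eta S^*HS-\eta^3HKH=\eta P^*NN^*P-\eta^3H^{1/2}N^*NH^{1/2}.
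\end{aligned}
$$
Hölder's inequality gives the remaining bounds. ∎

We also need a crude estimate for the least singular value. The reduction to column distances in its proof is standard.

**Lemma 2.4.** *If $L\le1$, then $\mathbb P(s_{\min}(z-X)\le s)\le Cn^4s^2$ for all $z\in\mathbb C$ and $s>0$.*

*Proof.* Let $d_j$ be the distance from the $j$th column of $z-X$ to the span of the other columns. Then $s_{\min}\ge n^{-1/2}\min_jd_j$.

Condition on the other columns and choose a unit vector $w$ orthogonal to them. Condition also on the component of $Xe_j$ orthogonal to $w$. The remaining coordinate $\zeta=w^*Xe_j$ has density $q(\zeta)\propto e^{-n|\zeta|^2-2n\varphi(\zeta)}$, where $\varphi$ is $L$-Lipschitz because $\|we_j^*\|_1=1/n$. Consequently,
$$
1\ge\int\sqrt{q(\zeta+u)q(\zeta-u)}\,d^2u\ge q(\zeta)\int e^{-n|u|^2-2n|u|}\,d^2u\ge cn^{-2}q(\zeta).
$$
Since $d_j\ge|zw^*e_j-\zeta|$, we get $\mathbb P(d_j\le s\sqrt n)\le Cn^3s^2$. Sum over $j$. ∎

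## 3. Proof of the main results via Schwinger–Dyson inequalities

Set $\ell=L+\delta$ and $\eta_*=\delta^7$. By (1.2) and the standard tail bound for the norm of a Ginibre matrix,
$$
\mathbb P(\|X\|_\infty>5/2+L)\le Ce^{-cn}. \tag{3.1}
$$
Let $\ell_0\le1/2$ be a sufficiently small universal constant. If $\ell>\ell_0$, then Theorem 1 follows from (3.1), and Theorem 2 is vacuous once $c_\varepsilon\le\ell_0$. We therefore assume $\ell\le\ell_0$. The functions of Section 2 are now evaluated at $x=X$.

**Lemma 3.1.** *There is an event $\Omega$ of probability at least $1-Ce^{-1/\delta}$ on which the following hold.*

1. *$\|X\|_\infty\le3$.*
2. *$\int_{\mathbb D_4}\log_+\big(e^{-1/\delta}/s_{\min}(z-X)\big)\,d^2z\le\delta^5$.*
3. *For all $z\in\mathbb D_4$, $\eta\in[\eta_*,1]$, and $\Phi\in\{S,\partial S,\partial\bar\partial S,R,\partial R,\bar\partial R,\partial\bar\partial R\}$,*
$$
|\mathcal D\Phi|\le\ell(\|\Phi\|_1+\eta). \tag{3.2}
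$$

*Proof.* The first statement follows from (3.1). By Lemma 2.4, the integral in the second has expectation at most $Cn^4e^{-2/\delta}$, so Markov's inequality applies.

For the third, note that $S$ and $iR$ are blocks of the resolvent of $\left(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\right)$ at $i\eta$. This resolvent has norm at most $1/\eta$, and each derivative in $x$, $z$, or $\eta$ costs a factor $C/\eta$. Also, $\mathcal D$ commutes with $\partial$ and $\bar\partial$. By Lemma 2.2, $\mathcal D\Phi$ is therefore a derivative of order at most two of $A$ or $-\bar B$.

It follows that $\|\Phi\|_2\le C\eta_*^{-3}$. It also follows that the bounded function
$$
Q=\operatorname{Re}\mathcal D(e^{i\theta}\Phi)-L\|\Phi\|_1
$$
is $C\eta_*^{-5}$-Lipschitz, both in $x$ (for $\|\cdot\|_2$) and in $(z,\eta,\theta)$. For fixed parameters, Lemma 2.1 gives
$$
\mathbb P(Q>\delta^8/2)\le\exp(-cn^2\delta^{72})=\exp(-c\delta^{-8}).
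$$
Take a union bound over a net of mesh $c\delta^{43}$ in $(z,\eta,\theta)$. With the required probability, $|\mathcal D\Phi|\le L\|\Phi\|_1+\delta^8$ for all parameters. Finally, $\delta^8\le\ell\eta$. ∎

We first extract a scalar equation for $v$. Write
$$
u=\frac v{v+\eta},\qquad \kappa=(1-|z|^2)_+,\qquad \Lambda=\log\frac e\eta,\qquad J(z,\eta)=6+\int_\eta^1v(z,t)\frac{dt}t,
$$
and let $\Psi(t)=t(t+\eta)+|z|^2t/(t+\eta)-1$. The definitions of $A$ and $B$ give
$$
\Psi(v)=A-\frac{\bar zB}{v+\eta},\qquad g=zu+\frac B{v+\eta}. \tag{3.3}
$$
Since $v(z,t)\le1/t$, Lemma 2.3 gives $\|S\|_1\le J-5$. Thus, on $\Omega$, for $z\in\mathbb D_4$ and $\eta\in[\eta_*,1]$,
$$
|A|\le\ell(J-4),\qquad |B|\le\ell(v+\eta),\qquad|\Psi(v)|\le\ell J. \tag{3.4}
$$

**Lemma 3.2.** *On $\Omega$, for $z\in\mathbb D_4$ and $\eta\in[\eta_*,1]$,*
$$
J\le18+2\sqrt\kappa\,\Lambda+\ell\Lambda^2,\qquad v\le C(1+\ell\Lambda). \tag{3.5}
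$$
*Moreover,*
$$
\|U(\cdot,\eta_*)-U(\cdot,0)\|_{L^1(\mathbb D_4)}\le C\delta^5. \tag{3.6}
$$

*Proof.* We have $1-|z|^2u\le\kappa+(1-u)\le\kappa+\eta/v$. By (3.4), $v^2\le\ell J+\kappa+\eta/v$. Considering separately the case $v\le\eta^{1/3}$, we obtain
$$
v\le\sqrt{\ell J}+\sqrt\kappa+\eta^{1/3}.
$$
Insert this into the definition of $J$. Since $J$ decreases in $\eta$,
$$
J\le9+\sqrt\kappa\,\Lambda+\sqrt{\ell J}\,\Lambda\le9+\sqrt\kappa\,\Lambda+\tfrac12J+\tfrac12\ell\Lambda^2.
$$
Both bounds in (3.5) follow.

For $s>0$ and $\eta\le1$, we have
$$
\tfrac12\log\Big(1+\frac{\eta^2}{s^2}\Big)\le\frac C\delta\,\frac{\eta^2}{s^2+\eta^2}+\log_+\frac{e^{-1/\delta}}s.
$$
When $s\ge e^{-1/\delta}$, this follows from $\log(1+y)\le\frac y{1+y}(1+\log(1+y))$. For smaller $s$, compare with $s=e^{-1/\delta}$. Take $\eta=\eta_*$, average over the singular values of $z-X$, and integrate over $\mathbb D_4$. The first term contributes at most $C\delta^{-1}\eta_*\log(e/\eta_*)\le C\delta^5$. The second contributes at most $\delta^5$ by Lemma 3.1. ∎

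Fix a smooth radial probability density $\psi$ supported in $\mathbb D_1$. Let $\psi_\ell=\ell^{-2}\psi(\cdot/\ell)$ and $\widetilde U=U(\cdot,0)*\psi_\ell$. The factor $\sqrt\kappa$ in (3.5) is what keeps a logarithm out of the next estimate.

**Lemma 3.3.** *On $\Omega$,*
$$
\Big|\nabla\widetilde U(z)-\frac z{\max(1,|z|^2)}\Big|\le C\ell\qquad\text{for }z\in\mathbb D_3.
$$

*Proof.* Take $\eta=\ell^2$ and $z\in\mathbb D_4$. By (3.4) and (3.5),
$$
\big||z|^2u-1+v(v+\eta)\big|\le18\ell+\frac\kappa2+3\ell^2\Lambda^2\le C\ell+\frac\kappa2. \tag{3.7}
$$
We claim that $|u-u_*|\le C\ell$, where $u_*=1/\max(1,|z|^2)$.

The upper bound on $u$ follows from (3.7) if $|z|\ge1$, and from $u\le1$ otherwise. The lower bound is immediate if $u\ge1-\ell$. If $u<1-\ell$, then $v+\eta=\eta/(1-u)\le\ell$, so (3.7) gives
$$
|z|^2u\ge1-C\ell-\kappa/2.
$$
For $|z|\ge1$, this is the required bound. For $|z|<1$, the left side is at most $1-\kappa$. This forces $\kappa\le2C\ell$, and hence $u\ge1-2C\ell$. The claim is proved.

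By (2.2), (3.3), and (3.4), we conclude that $|\nabla U(z,\ell^2)-zu_*|\le C\ell$ on $\mathbb D_4$. Now write
$$
U(\cdot,0)=U(\cdot,\ell^2)-\int_{\eta_*}^{\ell^2}v(\cdot,t)\,dt-\big(U(\cdot,\eta_*)-U(\cdot,0)\big).
$$
By Lemma 3.2, the second term is bounded by $C\ell^2$ on $\mathbb D_4$, and the third has $L^1$ norm at most $C\ell^5$. Convolve with $\psi_\ell$ and take gradients. The result follows because $\|\nabla\psi_\ell\|_{L^1}\le C/\ell$, $\|\nabla\psi_\ell\|_{L^\infty}\le C/\ell^3$, and $z\mapsto zu_*$ is Lipschitz. ∎

A single eigenvalue has little effect on $\widetilde U$, so outliers require a separate argument.

**Lemma 3.4.** *There is a universal $M\ge1$ such that, with probability at least $1-Ce^{-1/\delta}$, all eigenvalues of $X$ lie in $\mathbb D_{1+2M\ell}$.*

*Proof.* We use the Schur form of the Ginibre ensemble [HKPV, §6.3]. A Ginibre matrix can be realized as $V(\operatorname{diag}(\lambda)+T)V^*$, with three independent ingredients:

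- $V$ is a Haar unitary;
- $T$ is strictly upper triangular, with independent complex Gaussian entries of variance $1/n$;
- $\lambda$ has density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^2e^{-n\sum_i|\lambda_i|^2}$.

Weighting this joint law by $e^{-2n^2f}$ realizes $X$. Given all other variables, the conditional density $q$ of $\lambda_i$ then satisfies
$$
\log q(\zeta)=\text{const}+2p(\zeta)-n|\zeta|^2-2n\varphi(\zeta),\qquad p(\zeta)=\sum_{j\ne i}\log|\zeta-\lambda_j|.
$$
As in Lemma 2.4, $\varphi$ is $L$-Lipschitz.

Suppose that $\Omega$ occurs and $|\lambda_i|>1+2M\ell$. Let $w$ be the point on the segment $[0,\lambda_i]$ at distance $M\ell$ from $\lambda_i$. The function $p=nU(\cdot,0)-\log|\cdot-\lambda_i|$ is subharmonic, so
$$
p(\lambda_i)\le p*\psi_\ell(\lambda_i)\le n\widetilde U(\lambda_i)-\log\ell+C.
$$
By the mean value property, $p*\psi_\ell(w)=n\widetilde U(w)-\log(M\ell)$. Applying Lemma 3.3 along $[w,\lambda_i]$, we obtain
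$$
\log q(\lambda_i)-(\log q)*\psi_\ell(w)\le-2n\int_{|w|}^{|\lambda_i|}\Big(t-\frac1t-C\ell\Big)dt+(2M+3)n\ell^2+2\log M+C.
$$
On the interval of integration, $t-1/t\ge M\ell$. For a sufficiently large universal $M$, the right side is thus at most $-n\ell^2+C$. By Jensen's inequality,
$$
(\log q)*\psi_\ell(w)\le\log\big(q*\psi_\ell(w)\big)\le\log(C\ell^{-2}).
$$

We have shown that $q(\lambda_i)\le C\ell^{-2}e^{-n\ell^2}$, and we also know that $|\lambda_i|\le3$. Since $q$ is the conditional density of $\lambda_i$, these two inequalities hold together with probability at most $C\ell^{-2}e^{-n\ell^2}$. Sum over $i$, use $\ell\ge\delta$, and add $\mathbb P(\Omega^c)$. ∎

*Conclusion of the proof of Theorem 1.* Work on the intersection of $\Omega$ with the event of Lemma 3.4. The measure $\tilde\nu=\nu_X*\psi_\ell$ is supported in $\mathbb D_\rho$, where $\rho=1+(2M+1)\ell\le3/2$. Let $\nu_\rho$ be the uniform probability measure on $\mathbb D_\rho$. The gradient of its logarithmic potential is $z/\max(\rho^2,|z|^2)$. By Lemma 3.3, $\tilde\nu-\nu_\rho$ is therefore the divergence of a field bounded by $C\ell$ on $\mathbb D_3$.

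Let $\phi$ be a Lipschitz function on $\mathbb D_\rho$. Subtract its mean, and apply the $L^1$ Poincaré inequality and the Sobolev extension theorem. This gives an extension, compactly supported inside $\mathbb D_3$, whose gradient has $L^1$ norm at most $C\|\nabla\phi\|_{L^1(\mathbb D_\rho)}$. Hence
$$
\Big|\int\phi\,d(\tilde\nu-\nu_\rho)\Big|\le C\ell\int_{\mathbb D_\rho}|\nabla\phi|. \tag{3.8}
$$

We now apply the grid argument of [La, ST]. Map $\mathbb D_\rho$ onto $[0,1]^2$ by a bi-Lipschitz homeomorphism with universal constants, and let $\alpha,\beta$ be the images of $\tilde\nu,\nu_\rho$. Both are absolutely continuous, and $\beta$ has density at least some universal $c_1>0$. They satisfy (3.8) on the square, with a constant $C_1$.

Divide the square into cells of side $b\in[4C_1\ell/c_1,\,8C_1\ell/c_1]$. Given a closed set $F$, let $F'$ be the union of the cells meeting $F$. Form $F''$ by adding the $k$ other cells that share an edge with a cell of $F'$. The perimeter of $F'$ inside the open square is at most $4bk$. Approximating $1_{F'}$ in (3.8) gives
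$$
\alpha(F)\le\alpha(F')\le\beta(F')+4C_1\ell bk\le\beta(F')+c_1b^2k\le\beta(F'').
$$

Thus $\alpha(F)$ is at most the $\beta$-measure of the $3b$-neighborhood of $F$, for every closed $F$. By Strassen's theorem [St, Theorem 11], this implies $W_\infty(\alpha,\beta)\le3b$. Returning to the disc,
$$
W_\infty(\nu_X,\nu_\circ)\le\ell+W_\infty(\tilde\nu,\nu_\rho)+(\rho-1)\le C\ell.\qquad∎
$$

So far we have used (3.2) only for $S$ and $R$. The local law comes from their derivatives.

*Proof of Theorem 2.* Work on $\Omega$, with $|z|\le1-\varepsilon/2$. In this proof, constants may depend on $\varepsilon$.

**Step 1: the Gaussian solution.** For $\eta\in[0,1]$, let $v_\circ$ be the positive zero of $\Psi$. We have $\Psi'(t)\ge2t+\eta$ and $\varepsilon/4\le v_\circ\le1$, so $v_\circ$ is smooth up to $\eta=0$. Put
$$
U_\circ=\tfrac12\log\big((v_\circ+\eta)^2+|z|^2\big)-\tfrac12v_\circ^2,\qquad g_\circ=\frac{zv_\circ}{v_\circ+\eta},\qquad\sigma_\circ=\partial g_\circ.
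$$
The equation $\Psi(v_\circ)=0$ says that the expression defining $U_\circ$ is stationary in $v_\circ$. It follows that these functions satisfy (2.2). Also, $U_\circ(z,0)=(|z|^2-1)/2$ is the logarithmic potential of $\nu_\circ$ inside the disc.

We have
$$
|v-v_\circ|\le C\ell\Lambda\qquad\text{for }\eta\in[\eta_*,1]. \tag{3.9}
$$
If $\ell\Lambda\le1$, this follows from $v_\circ|v-v_\circ|\le|\Psi(v)|\le\ell J$ and (3.5). If $\ell\Lambda>1$, it follows from the bound on $v$ in (3.5).

**Step 2: derivatives of the error.** Let $\eta\in[r^2,1]$, so that $\ell\Lambda\le2c_\varepsilon$. If $c_\varepsilon$ is small, then $c\le v\le C$. Set
$$
E=(\operatorname{Re}A,B)\in\mathbb R\times\mathbb C,\qquad \omega=\sqrt{(1+\sigma)/\eta}.
$$
We claim that
$$
|E|\le C\ell\Lambda,\qquad|\nabla E|\le C\ell\omega,\qquad|\Delta E|\le C\ell\omega^2. \tag{3.10}
$$
The first bound follows from (3.4) and (3.5). By (3.2) and Lemmas 2.2 and 2.3,
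$$
|\partial A|+|\nabla B|\le C\ell\omega,\qquad|\Delta A|+|\Delta B|\le C\ell\omega^2.
$$
It remains to bound $\nabla\operatorname{Re}A$. Taking imaginary parts in (3.3) gives $\operatorname{Im}A=\operatorname{Im}(\bar zB)/(v+\eta)$. Since $|B|\le C\ell$ and $|\nabla v|\le2\|\partial R\|_1\le C\omega$, we get $|\nabla\operatorname{Im}A|\le C\ell\omega$. Therefore
$$
|\nabla\operatorname{Re}A|=2|\partial A-i\,\partial\operatorname{Im}A|\le C\ell\omega,
$$
which proves (3.10).

**Step 3: a differential inequality for the density.** By (3.3),
$$
\Psi(v)+\frac{\operatorname{Re}(\bar zB)}{v+\eta}=\operatorname{Re}A,\qquad g=\frac{zv+B}{v+\eta}.
$$
Regard these as equations for $(v,g)$ with parameters $(z,\eta,E)$. Since $\Psi'(v_\circ)\ge c$, the implicit function theorem applies at $E=0$, uniformly over the compact range of $(z,\eta)$. For small $c_\varepsilon$, (3.9) and (3.10) place our solution in its neighborhood of uniqueness. Hence
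$$
(v,g)=\mathcal M(z,\eta,E),\qquad (v_\circ,g_\circ)=\mathcal M(z,\eta,0),
$$
where $\mathcal M$ is deterministic and has bounded derivatives up to order three. The chain rule gives
$$
|\nabla(g-g_\circ)|\le C(|E|+|\nabla E|),\qquad
|\Delta(v-v_\circ)|\le C\big(|E|+|\nabla E|+|\nabla E|^2+|\Delta E|\big).
$$

At $\eta=1$ we have $\sigma\le1$, so the first inequality gives $|\sigma-\sigma_\circ|\le C\ell$ there. The second, together with (2.2), (3.10), and $\Lambda\le1/\eta$, gives
$$
|\partial_\eta(\sigma-\sigma_\circ)|=\tfrac12|\Delta(v-v_\circ)|\le\frac{C\ell}\eta\big(1+|\sigma-\sigma_\circ|\big).
$$
By Grönwall's inequality, $1+|\sigma-\sigma_\circ|\le(1+C\ell)\eta^{-C\ell}$. Since $\ell\log(e/r)\le c_\varepsilon$, we conclude that
$$
|\sigma-\sigma_\circ|(z,r^2)\le C\ell\log(e/r). \tag{3.11}
$$

**Step 4: removing the regularization.** Let $\phi_r(z)=\phi((z-z_0)/r)$, and normalize $\|\phi\|_{C^2}=1$. By (2.2),
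$$
\int\phi_r\,d(\nu_X-\nu_\circ)=\frac1\pi\int\phi_r\,(\sigma-\sigma_\circ)(z,r^2)\,d^2z-\frac1{2\pi}\int\Delta\phi_r\int_0^{r^2}(v-v_\circ)\,d\eta\,d^2z.
$$
By (3.11), the first term is $O(r^2\ell\log(e/r))$. By (3.9), so is the contribution of $\eta\in[\eta_*,r^2]$ to the second term. By (3.6), the range $\eta<\eta_*$ contributes at most $Cr^{-2}\delta^5$. This is at most $Cr^2\ell$, because $\delta\le\min(r,\ell)$. ∎

*Proof of Corollary 3.* Applying Theorem 1 to both matrices gives $W_\infty(\nu_X,\nu_Z)\le C(L+\delta)$. Birkhoff's theorem on doubly stochastic matrices turns a coupling of these measures into a matching.

For the second statement, condition on $X_3,\dots,X_m$ and put $x=(x_1+ix_2)/\sqrt2$. Then $\|x\|_2^2=\frac12(\|x_1\|_2^2+\|x_2\|_2^2)$ and $\|x_1\|_1+\|x_2\|_1\le2\sqrt2\|x\|_1$. The conditional law of $x$ is therefore (1.1) with $f=F/2$, which is $\sqrt2L$-Lipschitz. ∎

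Finally, we show that the error in Theorem 2 has the right order.

**Proposition 3.5.** *There is a universal $r_0>0$ with the following property. Fix $0<L<\ell_0$ and let $f=-L\|\cdot\|_1$. As $n\to\infty$, $\nu_X$ converges weakly in probability to a measure $\nu$ such that*
$$
\nu(\mathbb D_r)\le r^2\Big(1-\tfrac12\min\{1,L\log(1/r)\}\Big)\qquad\text{for }0<r\le r_0.
$$

Integrating over level sets gives at least the same relative deficit for $\phi(z/r)$, whenever $\phi\ge0$ is radially decreasing and supported in $\mathbb D_1$.

*Proof.* The matrix $X$ is bi-unitarily invariant. Its squared singular values form a log-gas on $[0,\infty)$ with the continuous confining potential $y-2L\sqrt y$. By the law of large numbers for such gases, the singular value distribution converges to a deterministic nonatomic measure $\theta$. By asymptotic freeness, $X$ converges in $*$-distribution to an $R$-diagonal element $a$ with $|a|\sim\theta$. See [HP, Chapters 4 and 5] for both facts.

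Thus $U(\cdot,\eta)$ converges in probability in $L^1(\mathbb D_4)$ for each $\eta>0$. On $\Omega$, Lemma 3.2 gives
$$
\|U(\cdot,\eta)-U(\cdot,0)\|_{L^1(\mathbb D_4)}\le C\eta\log(e/\eta)+C\delta^5\qquad(\eta\le1).
$$
Letting $n\to\infty$ and then $\eta\to0$, we see that $\nu_X$ converges to the Brown measure $\nu$ of $a$.

For the rest of the proof, write
$$
v(\eta)=\int\frac\eta{s^2+\eta^2}\,d\theta(s),\qquad h(\eta)=\int\frac s{s^2+\eta^2}\,d\theta(s).
$$
At $z=0$, we have $df[S]=L\|S\|_1$ almost everywhere. Taking $\lambda=0$ and $\Phi=S$ in (2.1), and passing to the limit, gives
$$
v(\eta)(v(\eta)+\eta)=1-Lh(\eta). \tag{3.12}
$$
In particular, $v\le1$.

Let $r\le1/2$ and $p=\nu(\mathbb D_r)$. We may assume $p>0$. By (1.2), the outer radius $\|a\|_2$ of $\nu$ is at least $1-L>r$. The Haagerup–Larsen formula [HL], in the parametrization of [Zh, §4], then provides $\eta>0$ with
$$
p=\eta v(\eta),\qquad r^2=\eta/v(\eta)-\eta^2.
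$$
Together with (3.12), this gives
$$
\frac p{r^2}=\frac{v(\eta)^2}{1-p}=1-\frac{Lh(\eta)}{1-p}\le1-Lh(\eta).
$$
If $Lh(\eta)\ge1/2$, we are done.

Otherwise, $p\le1/4$ and (3.12) give $v(\eta)\ge1/2$, so $\eta\le2r^2$. Since $h$ is decreasing, (3.12) also gives $v(t)\ge1/2$ for $t\in[\eta,1/2]$. By the equality in (2.3),
$$
\log\frac1{2r}\le\int_\eta^\infty v(t)\frac{dt}t=\int\frac{\arctan(s/\eta)}s\,d\theta(s)\le\frac\pi2\big(h(\eta)+v(\eta)\big).
$$
Hence $h(\eta)\ge\frac2\pi\log\frac1{2r}-1$, which is at least $\frac12\log\frac1r$ for $r\le r_0$. ∎

**Remark 3.6.** The proof of Lemma 3.4 shows that the eigenvalues of $X$ form a planar Coulomb gas in which each particle feels the potential $|\zeta|^2+2\varphi(\zeta)$, with $\varphi$ being $L$-Lipschitz. This property alone cannot give Theorem 2. Indeed, the equilibrium measure of the potential $|\zeta|^2-2L|\zeta|$ has a hole of radius $L$ [SaT, §IV.6]. In contrast, for fixed small $L$ and large $n$, Theorem 2 excludes bulk holes of radius $e^{-c/L}$ in the models (1.1).
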